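\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Computational Efficiency in Linear Contextual Bandits\\ with Heavy-Tailed Noise and Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of linear contextual bandits when adaptively chosen decision sets are accessed through polynomially many calls to a linear optimization oracle. For Gaussian or finite-variance noise the answer is $d^{5/4}\sqrt T$. Thus the $d^{3/2}\sqrt T$ regret of Thompson sampling can be beaten in polynomial time, while the $d\sqrt T$ regret of optimistic algorithms cannot be reached. For noise with bounded $(1+\epsilon)$-th moments and corruption of root-mean-square size $C/T$, the answer is
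\[
d^{\,1+\frac{2\epsilon^2}{(1+\epsilon)(1+3\epsilon)}}\,T^{\frac1{1+\epsilon}}+dC .
\]
Our algorithm uses later rewards to search earlier decision sets for good actions that it missed. This is necessary: a learner that queries only the current set suffers regret $\tilde\Omega(d^{3/2}\sqrt T)$ under Gaussian noise. The lower bounds use no complexity assumption.
\end{abstract}

\section{Introduction}
In a linear contextual bandit, a learner repeatedly picks an action $X_t$ from a decision set $\X_t\subset\mathbb R^d$ and receives a noisy reward with mean $\ip{X_t}{\theta^*}$. Optimistic algorithms have regret $\tilde O(d\sqrt T)$ over $T$ rounds, even if the sets react to the history \cite{APS}. Tani and Futami \cite{TF} give a version that tolerates heavy tails and corruption, and whose estimator is updated at a cost independent of $t$.

Two obstacles remain when the decision sets are large, as with paths, matchings or polytopes. \textbf{First, the optimistic action is hard to find.} Finding it means maximizing a convex function over $\X_t$, which is NP-hard even for sets over which linear optimization is easy \cite{DHK}. The standard substitutes need only linear optimization, but have regret $\tilde O(d^{3/2}\sqrt T)$ \cite{DHK,AG}. The question of whether this factor $\sqrt d$ can be avoided goes back to those papers. \textbf{Second, heavy tails and corruption can conceal good actions.} Both can erase the weak signals that would tell the learner where to search.

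We ask for the best regret of an algorithm that is efficient in both estimation and action selection. Let
\[
\phi(\epsilon)=1+\frac{2\epsilon^2}{(1+\epsilon)(1+3\epsilon)},\qquad\text{so that }\phi(1)=\frac54 .
\]
Our contributions are as follows.
\begin{itemize}
\item We give a polynomial-time algorithm that uses a linear optimization oracle and has regret $\tilde O(d^{\phi(\epsilon)}T^{1/(1+\epsilon)}+dC)$ (Theorem~\ref{thm:upper}). To our knowledge, it is the first oracle-efficient algorithm to improve on $d^{3/2}\sqrt T$ for general adaptive decision sets, even under Gaussian noise.
\item We prove a matching lower bound for every learner that makes polynomially many oracle calls (Theorem~\ref{thm:lower}). In particular, no such learner attains the rates of \cite{APS,TF}. The theorem also shows that Thompson sampling is optimal among oracle-efficient learners that never revisit a decision set, and that heavy tails or corruption create a computational gap even on a fixed set.
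\end{itemize}
Sections~\ref{sec:related} and~\ref{sec:setting} cover earlier work and the model. Section~\ref{sec:method} states the algorithm and the theorems, and Section~\ref{sec:sketch} explains the exponent. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}
Table~\ref{tab} lists the closest results. Appendix~\ref{app:related} credits the techniques that we borrow.

\begin{table}[ht]\centering\small
\begin{tabular}{lcccl}\toprule
Paper & Sets & Heavy tails & Oracle-efficient & Regret\\\midrule
Abbasi-Yadkori et al.\ \cite{APS} & adaptive & no & no & $d\sqrt T$\\
Tani and Futami \cite{TF} & adaptive & yes & no & $dT^{1/(1+\epsilon)}$\\
Tajdini et al.\ \cite{TSJ} & fixed & yes & no & $d^{\frac{1+3\epsilon}{2+2\epsilon}}T^{1/(1+\epsilon)}$\\
Agrawal and Goyal \cite{AG} & adaptive & no & yes & $d^{3/2}\sqrt T$\\
This paper (tight) & adaptive & yes & yes & $d^{\phi(\epsilon)}T^{1/(1+\epsilon)}$\\\bottomrule
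\end{tabular}
\caption{Regret without corruption, up to logarithmic factors.}\label{tab}
\end{table}

Dani, Hayes and Kakade \cite{DHK} obtain oracle efficiency by enlarging the confidence ellipsoid to a cross-polytope. Agrawal and Goyal \cite{AG} inflate the posterior in Thompson sampling, and Zhu et al.\ \cite{ZFLM} explore a barycentric spanner. Each approach loses a factor $\sqrt d$. Hamidi and Bayati \cite{HB} show that Thompson sampling needs the inflation. Their result concerns one family of algorithms, whereas our lower bounds cover all learners.

Hazan and Karnin \cite{HK} attain $\tilde O(d\sqrt T)$ efficiently on a fixed convex set with bounded rewards. Jin \cite{Jin} determines the statistical rate for adaptive menus of polynomial size. Our decision sets may be too large to list.

Tani and Futami \cite{TF} combine the one-pass Huber estimator of Wang et al.\ \cite{WZZZ} with uncertainty weights like those of He et al.\ \cite{HZZG}. Tajdini, Scarlett and Jamieson \cite{TSJ} obtain sublinear dependence on $d$ on a fixed set when $\epsilon<1$. Theorem~\ref{thm:lower}(b) shows that no oracle-efficient learner can do so.

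\section{Problem Setting and Challenges}\label{sec:setting}
\subsection{Problem Setting}
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\B$ for the unit ball, and $\|u\|_A^2=u^\top Au$. The clipping of $x$ to $[-\tau,\tau]$ is $[x]_\tau$. The letter $g$ always denotes a standard Gaussian vector, and $\lesssim$ hides an absolute constant. For $\epsilon\in(0,1]$ put $p=1+\epsilon$ and $q=p/\epsilon$. Then $1/p+1/q=1$ and $\phi(\epsilon)=1+\frac{2}{q(q+2)}$.

An unknown $\theta^*\in\B$ is fixed. In round $t$, an adversary who knows $\theta^*$ and the history chooses a nonempty compact set $\X_t\subseteq\B$. The learner picks $X_t\in\X_t$ and observes $r_t=\ip{X_t}{\theta^*}+\eta_t+c_t$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\max_{x\in\X_t}\ip{x-X_t}{\theta^*}.
\]

\begin{assumption}[Noise]
Given everything up to and including the choice of $X_t$, the noise $\eta_t$ has mean zero and $p$-th absolute moment at most $1$.
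\end{assumption}
\begin{assumption}[Corruption]
Together with $\X_t$, the adversary privately chooses $\bar c_t\in[0,1]$, subject to $T\sum_t\bar c_t^2\le C^2$. The corruption $c_t$ may depend on $X_t$ and $\eta_t$, and satisfies $|c_t|\le\bar c_t$.
\end{assumption}
\begin{assumption}[Access]
In round $t$ the learner may call $\LO(s,u)\in\arg\max_{x\in\X_s}\ip xu$ for any $s\le t$ and $u\in\mathbb R^d$. It has no other access to the sets. A measurable tie-breaking rule is fixed together with each set.
\end{assumption}

The learner knows $d,T,\epsilon$ and $C$. It is \emph{oracle-efficient} if it makes $\mathrm{poly}(d,T)$ calls. Running time counts oracle calls, Gaussian draws and real-arithmetic matrix operations.

Our $C$ is the root-mean-square measure used for misspecified bandits \cite{FGMZ}. It dominates the budget $\sum_t|c_t|$ of \cite{HZZG,TF} and can be much larger. We claim no bound in terms of that smaller budget.

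\subsection{Limitations of Existing Work}
Let $z$ be a random unit vector and $\X=\rho\B\cup\{z\}$, with $\rho$ slightly larger than $d^{-1/2}$. A query $u$ returns $z$ only if $\ip uz\ge\rho\|u\|$, so polynomially many uninformed queries miss it \cite{BGKKLS}. An optimistic algorithm sees this long action at once. The efficient substitutes instead enlarge their exploration by a factor of about $\sqrt d$, in case such an action exists. They do not exploit the fact that a valuable hidden action becomes findable once more rewards have arrived.

\section{Method}\label{sec:method}
\subsection{Our algorithm}
We may assume that $T\ge\max\{d,2\}$, since otherwise our bound is trivial. We also assume that $T$ is a power of two, by padding with rounds where $\X_t=\{0\}$. Set
\begin{gather*}
H=2+\log_2T,\quad \delta=T^{-1/2},\quad \Lambda=d^{2/(q+2)},\quad \tau_0=(T/d)^{1/p},\quad \tau=(T/\Lambda)^{1/p},\\
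\mu=\frac{\Lambda}{2^{13}d^2H^2},\qquad \gamma=H^{5/2}d\Big((\Lambda/T)^{1/q}+C/T\Big).
\end{gather*}

\paragraph{Probes.} Round $t$ starts with an estimate $\hat\theta_t$ and the greedy action $\hat x_t=\LO(t,\hat\theta_t)$. Define weights, a set of \emph{probes}, and a norm by
\[
\omega_t(x)=1+\frac{\ip{\hat x_t-x}{\hat\theta_t}}{\gamma},\quad
\Y_t=\Big\{\pm\frac{x-\hat x_t}{2\sqrt{\omega_t(x)}}:x\in\X_t\Big\}\cup\delta\B,\quad
|u|_t=\max_{y\in\Y_t}\ip yu .
\]
Note that $\omega_t\ge1$ and $\Y_t\subseteq\B$.

We \emph{measure} two probes with a single action, as follows. A fair coin selects one probe, and the other gets outcome $0$. Suppose the selected probe is $\pm(x-\hat x_t)/(2\sqrt\omega)$, where $\omega=\omega_t(x)$. With probability $1/(2\omega)$ we play $x$ and record $\pm2\sqrt\omega\,r_t$. With the same probability we play $\hat x_t$ and record $\mp2\sqrt\omega\,r_t$. Otherwise, or if the selected probe is from $\delta\B$, we play $\hat x_t$ and record $0$.

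\begin{lemma}\label{lem:probe}
\emph{(i)} With $O(H^{3/2})$ oracle calls one can compute $\mathsf y_t(u)\in\Y_t$ such that $\ip{\mathsf y_t(u)}u\ge\sqrt{1-1/(2H)}\,|u|_t$.

\emph{(ii)} Given everything before the measurement, the outcome $o$ of either probe $y$ satisfies $\E|o|^p\le18$ and $|\E o-\ip y{\theta^*}|\le\bar c_t+\delta$.

\emph{(iii)} The conditional expected regret of round $t$ is at most $2\gamma+2|\hat\theta_t-\theta^*|_t^2/\gamma$.
\end{lemma}

\paragraph{Exploration design.} The first probe feeds a ridge regression with Gram matrix $V_t\succeq4dI$. Put $P_t=\Lambda V_{t-1}^{-1}$ and $w_t=\E_g|V_{t-1}^{-1/2}g|_t$. The second probe comes from a design that covers all of $\Y_t$, including points that the oracle has not returned.

\begin{lemma}\label{lem:design}
There is a polynomial-time procedure that agrees, with probability at least $1-T^{-2}$, with an idealized procedure. The latter outputs a randomized map $\pi_t:\mathbb R^d\to\Y_t$, an invertible matrix $M_t$, a matrix $\Sigma_t\succ0$ and a number $\lambda_t\in(0,1]$ such that:
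\begin{enumerate}
\item[(D1)] $\|M_t\|\le2$ and $\|M_t-\E[\pi_t(g)g^\top]\|\le\delta$;
\item[(D2)] $\Sigma_t\preceq M_tM_t^\top$ and $\Sigma_t\preceq\lambda_tP_t^{-1}$;
\item[(D3)] $|u|_t\le16d\|u\|_{\Sigma_t}$ for all $u$;
\item[(D4)] $\E\lambda_t\lesssim\Lambda w_t^2/d^2$, where the expectation is over the procedure's coins.
\end{enumerate}
\end{lemma}

From the second probe we form a vector $b_t$ with mean close to $\Sigma_t\theta^*$.

\paragraph{Backward replay.} There are levels $\ell=0,\dots,H-1$. Level $\ell\ge1$ divides the rounds into consecutive \emph{blocks} of length $2^{\ell-1}$. Level $0$ has blocks of length one. Each level assigns an estimate $\theta_s^\ell$ to each round $s$, and $\theta_s^0=\hat\theta_s$ is the one used for play.

When a block $I$ at level $\ell\ge1$ ends in round $n$, the level chooses a starting point $\theta_n^\ell$ and runs backward through $I$:
\begin{equation}\label{eq:replay}
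\theta_{s-1}^\ell=\theta_s^\ell+P_s(b_s-\Sigma_s\theta_s^\ell).
\end{equation}
It then queries the old decision sets, computing for $s\in I$
\begin{equation}\label{eq:a}
u_s^\ell=\theta_s^\ell-\hat\theta_s,\qquad a_s^\ell=(H+1-\ell)\,\ip{\mathsf y_s(u_s^\ell)}{u_s^\ell}\,\mathsf y_s(u_s^\ell).
\end{equation}
At level $0$ these definitions give $u_s^0=a_s^0=0$. Each level corrects its later starting points by its disagreement with the level above:
\begin{equation}\label{eq:G}
G_I^\ell=\sum_{s\in I}W_{s,n}^\top(a_s^{\ell+1}-a_s^\ell),\qquad W_{s,n}=(I_d-P_{s+1}\Sigma_{s+1})\cdots(I_d-P_n\Sigma_n),
\end{equation}
where $W_{n,n}=I_d$.

\begin{algorithm}[ht]
\caption{Hierarchical backward replay}\label{alg}
\begin{algorithmic}[1]
\State $V_0=4dI_d$, $R_0=0$, and $F^\ell=0$ for every level $\ell$
\For{$t=1,\dots,T$}
\State $\hat\theta_t=V_{t-1}^{-1}(R_{t-1}+\mu F^0)$
\State Compute $(\pi_t,M_t,\Sigma_t,\lambda_t)$ by Lemma~\ref{lem:design}, and set $\tau_t=\tau/\sqrt{1+\tau^p\lambda_t}$\label{line:design}
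\State Draw independent $g_t,g_t'$, and set $y_t=\mathsf y_t(V_{t-1}^{-1/2}g_t')$
\State Measure $y_t$ and $\pi_t(g_t)$, obtaining $o_t$ and $o_t'$ respectively
\State $V_t=V_{t-1}+y_ty_t^\top$,\quad $R_t=R_{t-1}+y_t[o_t]_{\tau_0}$,\quad $b_t=\Sigma_tM_t^{-\top}g_t[o_t']_{\tau_t}$
\For{$\ell=H-1,\dots,1$ such that a level-$\ell$ block $I$ ends at $t$}
\State If $I$ has a preceding block $I^-$, add $G_{I^-}^\ell$ to $F^\ell$
\State Set $\theta_t^\ell=V_t^{-1}(R_t+\mu F^\ell)$, and compute \eqref{eq:replay} and \eqref{eq:a} on $I$
\EndFor
\State Add $G_{\{t\}}^0=a_t^1$ to $F^0$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects these steps. The vector $G_{I^-}^\ell$ is available when needed, because the level-$(\ell+1)$ block containing $I^-$ ends no later than $I$, and higher levels are processed first. The main estimate is the following.

\begin{lemma}\label{lem:main}
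With the idealized design, $\E\sum_{t=1}^T|\hat\theta_t-\theta^*|_t^2\lesssim T\gamma^2$.
\end{lemma}

\subsection{Regret guarantee}
\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} runs in time $\mathrm{poly}(d,T)$ and satisfies
\[
\E\,\Reg(T)\lesssim\Big(d^{\phi(\epsilon)}\,T^{\frac1{1+\epsilon}}+dC\Big)\log^{5/2}(2T).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following holds. Consider any randomized learner with unlimited computation and at most $Q$ oracle calls per round. Let $L=\log(100T(Q+1))$, and suppose that $L\le c\sqrt d$, $T\ge d^{q+1}$ and $C\le T/d$.
\begin{enumerate}
\item[(a)] Some uncorrupted instance forces $\E\,\Reg(T)\ge c\,d^{\phi(\epsilon)}T^{1/p}/L$.
\item[(b)] Some instance with a fixed decision set forces $\E\,\Reg(T)\ge c\,(dT^{1/p}+dC)/L$.
\item[(c)] If the learner queries only $\X_t$ in round $t$, some uncorrupted instance forces $\E\,\Reg(T)\ge c\,d^{1+1/q}T^{1/p}/L$.
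\end{enumerate}
When $\epsilon=1$, parts (a) and (c) hold with independent standard Gaussian noise.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:regret}.

\begin{remark}
For $Q=\mathrm{poly}(d,T)$, parts (a) and (b) together match Theorem~\ref{thm:upper} up to logarithmic factors. Under Gaussian noise there are three distinct optimal rates: $d\sqrt T$ with unrestricted access, $d^{5/4}\sqrt T$ with polynomially many oracle calls, and $d^{3/2}\sqrt T$ if those calls are confined to the current set.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
Take $\epsilon=1$ and $C=0$, and ignore logarithms. By Lemma~\ref{lem:probe} it suffices to bound $\sum_s|\hat\theta_s-\theta^*|_s^2$ by $d^{5/2}$. Ridge regression gives only $d^3$, because the adversary can align each decision set with the current estimation error.

\paragraph{Replay term analysis.} The set $\X_s$ cannot be aligned with noise that arrives after round $s$. In \eqref{eq:replay}, the noise entering $\theta_s^\ell$ is a martingale in later rounds, with covariance $O(\Lambda V_{s-1}^{-1})$. Its total cost is $\Lambda\sum_sw_s^2\approx\Lambda d^2$. Because $b_t$ has a Gaussian direction, this comparison with Gaussian width survives heavy tails.

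\paragraph{Starting point analysis.} Replay damps an initial error $v$ to a cost of $d^2\|v\|_V^2/\Lambda\approx d^3/\Lambda$. So one replay through all $T$ rounds costs $\Lambda d^2+d^3/\Lambda$, which is about $d^{5/2}$ at $\Lambda=\sqrt d$. These estimates come too late to be played. The corrections \eqref{eq:G} let each level imitate the one above it with half the delay, paying the starting cost once per level instead of once per block. After $\log_2T+1$ steps no delay remains.

\paragraph{Lower bound.} The adversary uses $J$ epochs. In each it hides an action that carries a $1/J$ share of the remaining variance of $\theta^*$. The learner can find this action only after collecting a $J/d$ fraction of all its data. For $J=\sqrt d$, the epoch is over by then.

\section{Conclusion}
Oracle efficiency has a polynomial price in linear contextual bandits, and we have determined that price for every moment order. Our results are theoretical. The running time is a large polynomial that we have not optimized, and the lower bounds do not apply to learners that inspect an explicit description of the sets. We have also not determined the optimal oracle-efficient rate under the budget $\sum_t|c_t|$.

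\appendix
\section{Additional Related Work}\label{app:related}
Rescaling actions by the square root of their estimated gap, and the grid search in Lemma~\ref{lem:probe}(i), come from \cite{ZFLM}. Lemma~\ref{lem:design} approximates a Lewis position \cite{Lewis} by determinant doubling, as is done for barycentric spanners \cite{AK}.

The backward recursion is a form of online debiasing \cite{DMST} and of reverse experience replay \cite{JKNN}. Lemma~\ref{lem:stab} is the energy inequality for least mean squares \cite{HSK}. The corrections draw on online inverse optimization \cite{BPS} and on the feel-good bonus \cite{Zhang}. The hierarchy that converts hindsight estimates into online ones is new to our knowledge.

The lower bounds build on the hidden long point of \cite{BGKKLS} and the rare large rewards of \cite{BCL}.

\section{Analysis for the Estimation Error}
Let $\mathcal F_t$ contain everything through round $t$. Let $\mathcal H_t$ contain everything through line~\ref{line:design} of round $t$, including $\X_t$ and $\bar c_t$. With $\Psi=T(\Lambda/T)^{2/q}$, our parameters satisfy
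\begin{equation}\label{eq:params}
T\tau^{2-2p}=\Lambda\tau^{2-p}=\Psi\ge1,\qquad T\tau_0^{2-2p}=d\tau_0^{2-p}=\Lambda\Psi\ge d.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:probe}}
We omit the index $t$ from $\omega_t$, $\hat x_t$ and $\hat\theta_t$.

(i) Set $\mathsf y_t(0)=0$. For $u\ne0$ let $f(x)=\ip{x-\hat x}u/2$. For real $\lambda\ne0$, the call $\LO(t,\hat\theta+\gamma u/\lambda)$ maximizes $2\lambda f(x)-\lambda^2\omega(x)$. This expression is at most $f(x)^2/\omega(x)$. It equals $(1-\alpha^2)f(x)^2/\omega(x)$ when $\lambda=(1+\alpha)f(x)/\omega(x)$.

If $|u|_t>\delta\|u\|$, a maximizer $x$ of $f^2/\omega$ has $\delta^2\|u\|\le|f(x)|/\omega(x)\le\|u\|$. Try both signs of $\lambda$ on a geometric grid of ratio $1+(2H)^{-1/2}$ covering this interval. Return the best among the resulting probes and $\delta u/\|u\|$.

(ii) The reward has $p$-th moment at most $3^p$. It is recorded with probability $1/(2\omega)$, so $\E|o|^p\le(2\sqrt\omega)^p3^p/(2\omega)\le18$. The mean of $o$ is $\ip y{\theta^*}$ up to a corruption term of size at most $\bar c_t/\sqrt\omega$. A probe from $\delta\B$ has $o=0$ and $|\ip y{\theta^*}|\le\delta$.

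(iii) Let $D=|\hat\theta-\theta^*|_t$. Every $x\in\X_t$ satisfies
\[
\big|\ip{x-\hat x}{\theta^*}+\gamma(\omega(x)-1)\big|\le2\sqrt{\omega(x)}\,D.
\]
Hence $\hat x$ has regret at most $\sup_\omega\{2\sqrt\omega D-\gamma(\omega-1)\}\le\gamma+D^2/\gamma$. Playing $x$ instead with probability $1/(2\omega(x))$ adds at most $\gamma/2+D\le\gamma+D^2/\gamma$. \qed

\medskip
Part (ii) implies that for every threshold $\theta>0$ fixed before the measurement,
\begin{equation}\label{eq:clip}
\E[o]_\theta^2\le18\theta^{2-p},\qquad \big|\E[o]_\theta-\ip y{\theta^*}\big|\le\bar c_t+\delta+18\theta^{1-p}.
\end{equation}
Part (i) and Cauchy--Schwarz give $w_t^2\le2d\,\E[\|y_t\|^2_{V_{t-1}^{-1}}\mid\mathcal H_t]$. So by Lemma~\ref{lem:ell},
\begin{equation}\label{eq:width}
\sum_t\|y_t\|_{V_{t-1}^{-1}}^2\lesssim dH,\qquad \E\sum_tw_t^2\lesssim d^2H .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:design}}
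For an invertible $M$, a \emph{batch at $M$} draws $m=12d^2HT^3$ fresh Gaussian vectors and returns $N=\frac1m\sum_i\mathsf y_t(M^{-\top}g_i)g_i^\top$. Call it \emph{accurate} if
\[
\|N-\E N\|\le\delta\qquad\text{and}\qquad\max_{y\in\Y_t}\|M^{-1}y\|\le3\tr(M^{-1}N).
\]
The first condition fails with probability at most $dT/m$, since $\E\|N-\E N\|_F^2\le d/m$. If $y$ attains the maximum in the second, then $\tr(M^{-1}N)\ge\frac{0.9}m\sum_i|\ip{M^{-1}y}{g_i}|$. By Chebyshev's inequality, this is at least $0.45\|M^{-1}y\|$ except with probability $5/m$. So a batch is inaccurate with probability at most $6dT/m$. Since $\|\E N\|\le1$, an accurate batch has $\|N\|\le2$.

The idealized procedure redraws each batch until it is accurate. It starts with $M=\delta I_d$ and $\pi\equiv0$, and repeats the following steps.
\begin{enumerate}
\item Draw a batch $N$ at $M$. Stop if $\tr(M^{-1}N)\le5d$.
\item Choose an orthogonal $O$ such that $M^{-1}NO$ is positive semidefinite.
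\item Replace $\pi$ by the mixture that uses $g\mapsto\mathsf y_t(M^{-\top}Og)$ with probability $1/(d+1)$ and the old $\pi$ otherwise. Then replace $M$ by $(dM+NO)/(d+1)$.
\end{enumerate}
The new component has $\E[\mathsf y_t(M^{-\top}Og)g^\top]=(\E N)O$, so (D1) is preserved. The trace of $M^{-1}NO$ is the nuclear norm of $M^{-1}N$, and thus exceeds $5d$. Each update therefore multiplies $|\det M|$ by
\[
\Big(\frac d{d+1}\Big)^d\det\Big(I_d+\frac{M^{-1}NO}d\Big)\ge\frac6e>2.
\]
The determinant starts at $\delta^d$ and never exceeds $2^d$, so there are at most $dH/2$ updates. At termination, $\|M^{-1}y\|\le15d$ on $\Y_t$.

Finally, write $V=V_{t-1}$, draw a batch $N$ at $V^{1/2}$, and set
\[
\hat w=\tr(V^{-1/2}N),\qquad \Sigma_t^{-1}=(MM^\top)^{-1}+(d/\hat w)^2V^{-1},\qquad \lambda_t=\Lambda\hat w^2/d^2 .
\]
Accuracy and $V\succeq4dI_d$ give $0<\hat w\le\sqrt d$, so $\lambda_t\le1$. Property (D2) is immediate. Every $y\in\Y_t$ has $\|y\|^2_{\Sigma_t^{-1}}\le225d^2+9d^2$, which gives (D3). A batch is accurate with probability at least $1/2$, so Jensen's inequality and Lemma~\ref{lem:tal} give $\E\hat w^2\le2\,\E_g|V^{-1/2}g|_t^2\lesssim w_t^2$. This is (D4).

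The actual procedure never redraws. If it needs more than $2dH$ batches, the algorithm plays arbitrary oracle answers from then on. The two procedures differ with probability at most $2dH\cdot6dT/m=T^{-2}$. \qed

\subsection{Key Lemmas}
For the rest of this appendix we use the idealized design. For $s$ in a level-$\ell$ block $I$ with last round $n=n(I)$, linearity of \eqref{eq:replay} gives
\begin{equation}\label{eq:split}
\theta_s^\ell-\theta^*=W_{s,n}(\theta_n^\ell-\theta^*)+\Delta_s^\ell,\qquad
\Delta_s^\ell=\sum_{t=s+1}^nW_{s,t-1}P_t(b_t-\Sigma_t\theta^*).
\end{equation}
For the analysis only, add a level $H$ with $\theta_s^H=\theta^*$, and define $u_s^H$ and $a_s^H$ by \eqref{eq:a}. Then \eqref{eq:G} defines $G_I^\ell$ for every block at every level $\ell\le H-1$. All these vectors are bounded by a deterministic multiple of $1+\sum_t\|g_t\|$, so the expectations below are finite.

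\begin{lemma}[Stability]\label{lem:stab}
If $v_{s-1}=v_s+P_s(f_s-\Sigma_sv_s)$ for all $s\in I$, then
\[
\sum_{s\in I}|v_s|_s^2\le256d^2\Big(\frac{\|v_n\|_{V_{n-1}}^2}\Lambda+\sum_{s\in I}\|f_s\|_{\Sigma_s^{-1}}^2\Big).
\]
\end{lemma}
\begin{lemma}[Replay error]\label{lem:noise}
At each level $\ell\le H-1$, $\ \E\sum_s|\Delta_s^\ell|_s^2\le\mathcal N$, where $\mathcal N\lesssim d^2(H^2\Psi+C^2/T)$.
\end{lemma}
\begin{lemma}[Starting points]\label{lem:start}
There is $\mathcal B\lesssim H\Lambda\Psi+C^2/T$ such that at each level $\ell\le H-1$,
\[
\E\sum_I\ip{G_I^\ell}{\theta^*-\theta_{n(I)}^\ell}\le\frac{\mathcal B}\mu+\mu\,\E\sum_I\|G_I^\ell\|^2_{V_{n(I)-1}^{-1}}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:stab}}
By (D2), $P_s\preceq\Sigma_s^{-1}$. Therefore
\begin{align*}
\|v_{s-1}\|^2_{P_s^{-1}}&\le\|v_s\|^2_{P_s^{-1}}+2\ip{v_s}{f_s-\Sigma_sv_s}+\|f_s-\Sigma_sv_s\|^2_{\Sigma_s^{-1}}\\
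&=\|v_s\|^2_{P_s^{-1}}-\|v_s\|^2_{\Sigma_s}+\|f_s\|^2_{\Sigma_s^{-1}}.
\end{align*}
Sum over $s\in I$, using that $P_s^{-1}$ increases with $s$, and apply (D3). \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Put $A_t=\Sigma_tM_t^{-\top}$ and $\psi_t=[o_t']_{\tau_t}$. By (D2), $A_tA_t^\top\preceq\Sigma_t$. Write $b_t-\Sigma_t\theta^*=A_t(\beta_t+\xi_t)$, where
\[
\beta_t=\E[g_t\psi_t\mid\mathcal H_t]-M_t^\top\theta^*,\qquad \xi_t=g_t\psi_t-\E[g_t\psi_t\mid\mathcal H_t].
\]
Split $\Delta_s^\ell=\Delta_s'+\Delta_s''$ accordingly.

\paragraph{Step 1: The bias.} For any scalar random variable $f$, $\|\E[gf]\|^2\le\E f^2$. So (D1) and \eqref{eq:clip} give $\|\beta_t\|\le\bar c_t+2\delta+18\tau_t^{1-p}$. Moreover $\tau_t^{2-2p}\le\tau^{2-2p}(1+\tau^p\lambda_t)$, and $\E\sum_t\lambda_t\lesssim\Lambda H$ by (D4) and \eqref{eq:width}. Apply Lemma~\ref{lem:stab} to each block, with $v_n=0$ and $f_t=A_t\beta_t$. By \eqref{eq:params},
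\[
\E\sum_s|\Delta_s'|_s^2\le256d^2\,\E\sum_t\|\beta_t\|^2\lesssim d^2(H\Psi+C^2/T).
\]

\paragraph{Step 2: The quadratic variation.} Fix $s$ and condition on $\mathcal F_s$, which determines the norm $|\cdot|_s$. We have $\Delta_s''=\sum_{t=s+1}^nB_t\xi_t$, where $B_t=W_{s,t-1}P_tA_t$ is $\mathcal H_t$-measurable.

Let $Q_t=W_{s,t-1}P_tW_{s,t-1}^\top$. Since $P_{t+1}\preceq P_t$ and
\[
(I_d-P_t\Sigma_t)P_t(I_d-P_t\Sigma_t)^\top\preceq P_t-P_t\Sigma_tP_t,
\]
we have $Q_{t+1}\preceq Q_t-B_tB_t^\top$. As $Q_{s+1}\preceq P_s$, it follows that
\[
\sum_tB_tB_t^\top\preceq P_s,\qquad B_tB_t^\top\preceq\lambda_tQ_t\preceq\lambda_tP_s .
\]
Let $\nu=18\tau^{2-p}$. Then $\psi_t^2\lambda_t\le\nu$ by the choice of $\tau_t$, and $\E[\psi_t^2\mid\mathcal H_t,g_t]\le\nu$ by \eqref{eq:clip}. Hence the matrices $Y_t=\nu^{-1}\psi_t^2P_s^{-1/2}B_tB_t^\top P_s^{-1/2}$ satisfy $0\preceq Y_t\preceq I_d$ and $\sum_t\E[Y_t\mid\mathcal H_t]\preceq I_d$.

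Put $\Xi=\|\sum_tY_t\|$ and $K_j=2^j(7+\log d)$. Lemma~\ref{lem:freed}, applied to $Y_t-\E[Y_t\mid\mathcal H_t]$, gives
\begin{equation}\label{eq:Xi}
\mathbb P(\Xi>K_j)\le de^{1-K_j}\le e^{-6\cdot2^j}\qquad(j\ge0).
\end{equation}

\paragraph{Step 3: Gaussian comparison.} For real $x$ and $y$,
\[
e^{xy-y^2}\le1+xy+y^2\big(|x|+\tfrac12x^2e^{x^2/4}\big).
\]
This follows from $e^{xy}\le1+xy+\frac12x^2y^2e^{|xy|}$, $\ |xy|-y^2\le x^2/4$ and $1-e^{-y^2}\le|y|$. For standard normal $x$, the bracket has mean less than $3$.

For an $\mathcal H_t$-measurable vector $h\ne0$, take $x=\ip h{g_t}/\|h\|$ and $y=\|h\|\psi_t$. Using $\E[\psi_t^2\mid\mathcal H_t,g_t]\le\nu$, we obtain
\[
\E\big[\exp\big(\ip h{\xi_t}-\|h\|^2(\psi_t^2+3\nu)\big)\bigm|\mathcal H_t\big]\le1.
\]
Multiplying these inequalities with $h=B_t^\top u$ shows that for every $u$ and $K$,
\[
\E\big[e^{\ip u{\Delta_s''}}\mathbf 1\{\Xi\le K\}\big]\le\exp\big((K+3)\nu\|u\|_{P_s}^2\big).
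\]
By the Chernoff bound, $\Delta_s''\mathbf 1\{\Xi\le K\}$ satisfies the hypothesis of Lemma~\ref{lem:tal} with $\Gamma=2(K+3)\nu P_s$. Thus
\[
\big(\E[|\Delta_s''|_s^4\,\mathbf 1\{\Xi\le K_j\}]\big)^{1/2}\lesssim K_j\nu\Lambda w_s^2.
\]
Apply Cauchy--Schwarz on $\{\Xi\le K_0\}$ and on each event $\{K_j<\Xi\le K_{j+1}\}$, and use \eqref{eq:Xi}. This yields $\E[|\Delta_s''|_s^2\mid\mathcal F_s]\lesssim H\Psi w_s^2$. Summing over $s$ with \eqref{eq:width} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:start}}
\paragraph{Step 1: One regression update.} Let $\zeta_t=[o_t]_{\tau_0}-\ip{y_t}{\theta^*}$ and $l_t=\|y_t\|^2_{V_{t-1}^{-1}}$. For a vector $Z$, put $x=y_t^\top V_{t-1}^{-1}Z$. The Sherman--Morrison formula gives
\[
\|Z+y_t\zeta_t\|^2_{V_t^{-1}}-\|Z\|^2_{V_{t-1}^{-1}}=\frac{l_t\zeta_t^2+2x\zeta_t-x^2}{1+l_t}.
\]
If $Z$ is $\mathcal F_{t-1}$-measurable, the right side has expectation at most
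\[
\iota_t:=\E\big[l_t\zeta_t^2+\E[\zeta_t\mid\mathcal H_t,y_t]^2\big].
\]
Let $\mathcal B=4d+\sum_t\iota_t$. By \eqref{eq:params}, \eqref{eq:clip} and \eqref{eq:width}, $\mathcal B\lesssim H\Lambda\Psi+C^2/T$.

\paragraph{Step 2: One block.} Number the blocks of the level $1,\dots,K$, and write $G_k$ for their correction vectors. Their starting points are
\[
\vartheta_k=V_{t_k}^{-1}\Big(R_{t_k}+\mu\sum_{j<k}G_j\Big),
\]
where $t_k=k2^{\ell-1}$ if $\ell\ge1$ and $t_k=k-1$ if $\ell=0$. Each $\vartheta_k$ is $\mathcal F_{t_k}$-measurable.

Put $t_{K+1}=t_K$, and write $\|\cdot\|_{(k)}$ for the $V_{t_k}^{-1}$-norm. Define
\[
Z_k=V_{t_k}(\vartheta_k-\theta^*),\qquad D_k=\sum_{t_k<t\le t_{k+1}}y_t\zeta_t,\qquad \mathcal I_k(Z)=\|Z+D_k\|_{(k+1)}^2-\|Z\|_{(k)}^2 .
\]
Then $Z_{k+1}=Z_k+\mu G_k+D_k$. The vector $G_k$ may depend on $D_k$, so we separate the two. With $\Pi=V_{t_k}^{-1}-V_{t_{k+1}}^{-1}\succeq0$,
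\[
\mathcal I_k(Z)=\|D_k\|^2_{(k+1)}+2Z^\top V_{t_{k+1}}^{-1}D_k-\|Z\|_\Pi^2.
\]
For any vector $G$ we have $2G^\top V_{t_{k+1}}^{-1}D_k\le\|G\|^2_{(k+1)}+\|D_k\|^2_{(k+1)}$ and $\|Z+G\|_\Pi^2\ge\frac12\|Z\|_\Pi^2-\|G\|_\Pi^2$. Hence $\mathcal I_k(Z+G)\le2\mathcal I_k(Z/2)+\|G\|^2_{(k)}$. Taking $G=\mu G_k$ gives
\[
\|Z_{k+1}\|^2_{(k+1)}\le\|Z_k\|^2_{(k)}-2\mu\ip{G_k}{\theta^*-\vartheta_k}+2\mu^2\|G_k\|^2_{(k)}+2\mathcal I_k(Z_k/2).
\]

\paragraph{Step 3: Summation.} Since $Z_k$ is $\mathcal F_{t_k}$-measurable, Step 1 gives $\E\,\mathcal I_k(Z_k/2)\le\sum_{t_k<t\le t_{k+1}}\iota_t$. Started from $-V_0\theta^*$, it also gives $\E\|Z_1\|^2_{(1)}\le4d+\sum_{t\le t_1}\iota_t$. Sum the last display over $k$, divide by $2\mu$, and use $t_k\ge n(I)-1$ for the $k$-th block $I$. \qed

\subsection{Proof of Lemma~\ref{lem:main}}
Let $\mathcal U=\E\sum_{\ell=1}^H\sum_s|u_s^\ell|_s^2$. Its term $\ell=H$ is the quantity to be bounded.

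\paragraph{Step 1: Telescoping over levels.} Fix $s$ and drop it from the notation. By Lemma~\ref{lem:probe}(i) and the inequality $x(x-x')\ge(x^2-x'^2)/2$,
\[
\ip{a^\ell}{u^\ell-u^{\ell-1}}\ge\frac{H+1-\ell}2\Big(\Big(1-\frac1{2H}\Big)|u^\ell|^2-|u^{\ell-1}|^2\Big).
\]
Sum over $\ell=1,\dots,H$. Since $u^0=0$ and each other $|u^\ell|^2$ receives a coefficient of at least $1/4$,
\[
\frac14\sum_{\ell=1}^H|u^\ell|^2\le\sum_{\ell=1}^H\ip{a^\ell}{\theta^\ell-\theta^{\ell-1}}=\sum_{\ell=0}^{H-1}\ip{a^{\ell+1}-a^\ell}{\theta^*-\theta^\ell}.
\]
The equality uses $a^0=0$ and $\theta^H=\theta^*$. Now sum over $s$ and insert \eqref{eq:split}:
\begin{equation}\label{eq:tele}
\frac{\mathcal U}4\le\sum_{\ell=0}^{H-1}\E\Big[\sum_I\ip{G_I^\ell}{\theta^*-\theta_{n(I)}^\ell}-\sum_s\ip{a_s^{\ell+1}-a_s^\ell}{\Delta_s^\ell}\Big].
\end{equation}

\paragraph{Step 2: Size of the corrections.} Put $\alpha_s^\ell=H(|u_s^{\ell+1}|_s+|u_s^\ell|_s)$. Then $|\ip{a_s^{\ell+1}-a_s^\ell}v|\le\alpha_s^\ell|v|_s$ for all $v$, and $\E\sum_{\ell<H}\sum_s(\alpha_s^\ell)^2\le4H^2\mathcal U$. Lemma~\ref{lem:stab} with $f_s=0$ gives, for every $v$,
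\[
\ip{G_I^\ell}v\le\sum_{s\in I}\alpha_s^\ell|W_{s,n}v|_s\le\frac{16d}{\sqrt\Lambda}\Big(\sum_{s\in I}(\alpha_s^\ell)^2\Big)^{1/2}\|v\|_{V_{n-1}}.
\]
Consequently
\[
\mu\,\E\sum_{\ell,I}\|G_I^\ell\|^2_{V_{n(I)-1}^{-1}}\le\frac{2^{10}\mu d^2H^2}{\Lambda}\,\mathcal U=\frac{\mathcal U}8 .
\]

\paragraph{Step 3: Collecting the bounds.} Apply Lemmas~\ref{lem:noise} and~\ref{lem:start} and Cauchy--Schwarz to \eqref{eq:tele}:
\[
\frac{\mathcal U}4\le\frac{H\mathcal B}\mu+\frac{\mathcal U}8+\sqrt{4H^2\mathcal U}\sqrt{H\mathcal N}.
\]
Therefore $\mathcal U\lesssim H^3(d^2\mathcal B/\Lambda+\mathcal N)\lesssim H^5d^2(\Psi+C^2/T)\le T\gamma^2$. \qed

\section{Regret Analysis}\label{app:regret}
\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemmas~\ref{lem:probe}(iii) and~\ref{lem:main}, the idealized run has expected regret $O(T\gamma)$. Since $d\Lambda^{1/q}=d^{\phi(\epsilon)}$, we have $T\gamma=H^{5/2}(d^{\phi(\epsilon)}T^{1/p}+dC)$. The actual run differs from the idealized one with probability at most $1/T$, which adds at most $2$ to the expected regret. Each round uses $O(dHm+T)$ evaluations of the maps $\mathsf y_s$ and polynomially many matrix operations. \qed

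\subsection{Proof of Theorem~\ref{thm:lower}}
Symbols introduced here are local to this proof. We take $c$ small, so that $d$ is large. Let $\rho=\sqrt{L/d}$. Every decision set has the form $\rho\B\cup\{z\}$.

We count each action as a query, so there are at most $T(Q+1)$ queries. A nonzero vector $u$ \emph{hits} $z$ if $|\ip uz|\ge\rho\|u\|$. A query that does not hit is answered as for $\rho\B$, and an action that does not hit lies in $\rho\B$. If $z$ is centered Gaussian with covariance at most $I_d/(4d)$ and is independent of $u$, then
\begin{equation}\label{eq:hit}
\mathbb P(u\text{ hits }z)\le2e^{-2L}.
\end{equation}
We also use that $\|\chi/\pi-1\|_{L^p}\le2\pi^{-1/q}$ for $\chi\sim\mathrm{Ber}(\pi)$.

\subsubsection*{Part (a)}
\paragraph{Step 1: An ideal process.} Set
\[
J=\lceil d^{2/(q+2)}\rceil,\quad n=\lceil T/J\rceil,\quad \kappa=\frac1{10\sqrt J},\quad \pi=\frac dT,\quad \sigma=\frac{\pi^{1/q}}{8\sqrt L},\quad s=\frac\sigma\rho .
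\]
Since $T\ge d^{q+1}$, we have $s\le1/(8\sqrt d)$. Draw $\theta^*\sim N(0,s^2I_d)$. We maintain a \emph{view}, which includes the learner's coins and everything it has observed. Given the view, $\theta^*$ will always be Gaussian.

Time is divided into epochs. At the start of an epoch, let $N(m,S)$ be the conditional law of $\theta^*$. The adversary draws
\[
U\sim N\big(\kappa^2(\theta^*-m),\ \kappa^2(1-\kappa^2)S\big),\qquad\text{and sets}\qquad\theta'=\theta^*-U,\quad z=\frac U{2\kappa s\sqrt d}.
\]
Given the view, $U\sim N(0,\kappa^2S)$ and $\theta'\sim N(m,(1-\kappa^2)S)$ are independent. The decision set throughout the epoch is $\rho\B\cup\{z\}$. In the ideal process, queries to the current epoch's sets ignore $z$, and an action outside $\rho\B$ is replaced by $0$. When the epoch ends, $U$ joins the view, and later queries to its sets are answered truthfully.

If $\epsilon=1$, the reward is $\ip{X_t}{\theta^*}+\zeta_t$ with independent $\zeta_t\sim N(0,1)$. Epochs then have $n$ rounds, except possibly the last.

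If $\epsilon<1$, let $m_t$ be the conditional mean of $\theta'$ given the view before round $t$. Draw independent $\chi_t\sim\mathrm{Ber}(\pi)$, $\chi_t'\sim\mathrm{Ber}(1/n)$ and $\zeta_t\sim N(0,1)$, and set
\begin{equation}\label{eq:reward}
r_t=\ip{X_t}{m_t}+\frac{\chi_t}\pi\big(\ip{X_t}{\theta'-m_t}+\sigma\zeta_t\big)+n\chi_t'\ip{X_t}U .
\end{equation}
This has mean $\ip{X_t}{\theta^*}$. The view receives $\chi_t$ and $\chi_t'$, and also $\ip{X_t}{\theta'}+\sigma\zeta_t$ if $\chi_t=1$. The epoch ends after $n$ rounds or as soon as $\chi_t'=1$. Thus the view determines $r_t$.

In both cases the posterior stays Gaussian. Over one epoch, $S^{-1}$ is multiplied by $(1-\kappa^2)^{-1}$. It then increases by $\sum_tX_tX_t^\top$ if $\epsilon=1$, or by $\sum_t\chi_tX_tX_t^\top/\sigma^2$ if $\epsilon<1$. In particular $S\preceq s^2I_d$.

\paragraph{Step 2: The point stays hidden.} If $\epsilon<1$, the view receives no information about $U$ during its epoch. So \eqref{eq:hit} applies to each query made in that epoch.

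If $\epsilon=1$, condition on the view at the start of the epoch. Let $\mathbb P_0$ be the law under which the epoch's rewards are generated from $\theta'$ instead of $\theta^*$. Under $\mathbb P_0$ the queries are independent of $U$. With $f_t=\ip{X_t}U$, the likelihood ratio is $\mathcal L=\exp\sum_t(f_t\zeta_t-f_t^2/2)$, where $\zeta_t$ is the noise under $\mathbb P_0$. By Cauchy--Schwarz and Jensen's inequality,
\[
\E_0\mathcal L^2\le\big(\E_0e^{\sum_t(4f_t\zeta_t-8f_t^2)}\big)^{1/2}\big(\E_0e^{6\sum_tf_t^2}\big)^{1/2}\le(1-12n\kappa^2\sigma^2)^{-1/4}\le2 .
\]
Here the first factor equals $1$, and $n\kappa^2\sigma^2\le d/(3200J^2)\le1/3200$. By \eqref{eq:hit} and Cauchy--Schwarz, each query hits $z$ with probability at most $2e^{-L}$.

In either case, with probability at least $0.98$, no query made during an epoch hits that epoch's $z$.

\paragraph{Step 3: The point is valuable.} With probability at least $0.9$, $\sum_t\chi_t\le20d$ and $\sum_t\chi_t'\le20J$. There are then at most $22J$ epochs. Since $(1-\kappa^2)^{-22J}\le2$ and $\rho^2/\sigma^2=s^{-2}$, every epoch starts with $\tr S^{-1}\le42d/s^2$. For $\epsilon=1$ this bound holds surely, because $T\rho^2\le d/s^2$. It follows that $\tr S\ge d^2/\tr S^{-1}\ge ds^2/42$.

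For an epoch with this property, the conditional mean of $\|z\|^2$ lies in $[1/168,1/4]$. Gaussian concentration gives $1/20\le\|z\|\le1$ except with probability $e^{-\Omega(d)}$. Likewise $\|\theta^*\|\le2s\sqrt d\le1$ except with probability $e^{-\Omega(d)}$. By \eqref{eq:hit}, $\theta'$ hits $z$ with probability at most $2e^{-2L}$. For $\epsilon<1$, the event $|\ip{X_t}{\theta'-m_t}|>2\sigma\sqrt L$ has probability at most $2e^{-2L}$.

Take a union bound over at most $T$ epochs and rounds, and recall that $\log T\le c\sqrt d$. All the favorable events of Steps 2 and 3 then hold on an event $\mathcal E$ of probability at least $1/2$. On $\mathcal E$ we have $\|\theta'\|\le4s\sqrt d$, so in every round
\[
\ip{z-X_t}{\theta^*}\ge2\kappa s\sqrt d\,\|z\|^2-\rho\|\theta'\|-\rho\|\theta^*\|\ge s\sqrt d\Big(\frac\kappa{200}-6\rho\Big)\ge\frac{\kappa s\sqrt d}{400}.
\]
The last step uses $\rho^2\le c/\sqrt d$ and $\kappa^2\ge1/(200\sqrt d)$. The regret on $\mathcal E$ is therefore at least a constant times
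\[
T\kappa s\sqrt d=\frac{\kappa\,d^{1+1/q}T^{1/p}}{8L}\ge\frac{d^{\phi(\epsilon)}T^{1/p}}{120L}.
\]

\paragraph{Step 4: An admissible instance.} On $\mathcal E$ we have $|\ip{X_t}U|\le2\kappa s\sqrt d\,\rho^2=2\kappa\sigma\sqrt L$. So the noise in \eqref{eq:reward} has conditional $L^p$ norm at most
\[
\pi^{-1/q}(4\sigma\sqrt L+\sigma)+4n^{1/q}\kappa\sigma\sqrt L\le\frac58+\frac\kappa2\Big(\frac{2d}J\Big)^{1/q}\le1,
\]
where we used $d/J\le J^{q/2}$.

The actual adversary uses the same formulas but answers every query truthfully. It omits $z$ if $\|z\|>1$. It gives the noiseless reward whenever \eqref{eq:reward} would violate the moment bound. This adversary is admissible for every $\theta^*\in\B$, and its run agrees with the ideal process on $\mathcal E$. Regret is nonnegative, so some fixed $\theta^*\in\B$ gives the claimed bound.

\subsubsection*{Part (b)}
Draw $z\sim N(0,I_d/(4d))$. Take $\X_t=\rho\B\cup\{z\}$ for all $t$, and $\theta^*=bz$ with $b\le1$. Actions with $|\ip xz|>\rho^2$ receive their exact mean reward. For the other actions we use one of two rules.
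\begin{itemize}
\item \emph{Heavy tails.} Let $b=dT^{-1/q}/(7L)$. The reward is $10T\ip x{\theta^*}$ with probability $1/(10T)$, and $0$ otherwise. The noise has $L^p$ norm at most $2(10T)^{1/q}b\rho^2\le1$.
\item \emph{Corruption.} Let $b=dC/(TL)$. There is no noise, and the reward is corrupted to $0$, with $\bar c_t=b\rho^2=C/T$.
\end{itemize}
Consider the run in which all rewards are zero and the oracle ignores $z$. Its queries are independent of $z$. With probability at least $1/2$, none of them hits $z$, no rare reward occurs, and $1/4\le\|z\|\le1$. The actual run then coincides with this one, and has regret at least $Tb(1/16-\rho^2)\ge Tb/32$. Use the rule with the larger $b$, and fix a suitable $z\in\B$.

\subsubsection*{Part (c)}
Use the prior and rewards of part (a), with $U=0$ and no epochs. Let $N(m_t,S_t)$ be the conditional law of $\theta^*$ before round $t$, and hide the point $z_t=(\theta^*-m_t)/(2s\sqrt d)$ in $\X_t$. The learner never queries an earlier set, so $z_t$ never needs to join the view.

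Given the view, $z_t\sim N(0,S_t/(4s^2d))$. Hence \eqref{eq:hit} applies, under both noise models, to $m_t$ and to each query of round $t$. The bounds on $\tr S_t^{-1}$, on the norms and on the noise moment hold as in Steps 3 and 4. Since $\theta^*=m_t+2s\sqrt d\,z_t$, the regret estimate of Step 3 holds with $1$ in place of $\kappa$ and $m_t$ in place of $\theta'$. The expected regret is thus at least a constant times $Ts\sqrt d=d^{1+1/q}T^{1/p}/(8L)$. \qed

\section{Auxiliary Lemmas}
We use the following published results.

\begin{lemma}[Generic chaining and majorizing measures, {\cite[Chapter 2]{Tal}}]\label{lem:tal}
Let $|\cdot|$ be a norm on $\mathbb R^d$ and let $\Gamma\succ0$. Suppose a random vector $Y$ satisfies $\mathbb P(|\ip uY|\ge x\|u\|_\Gamma)\le2e^{-x^2/2}$ for all $u\ne0$ and $x>0$. Then $(\E|Y|^4)^{1/4}\lesssim\E|\Gamma^{1/2}g|$.
\end{lemma}

\begin{lemma}[Matrix Freedman inequality, \cite{Tropp}]\label{lem:freed}
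Let $D_t$ be symmetric $d\times d$ martingale differences with $D_t\preceq I_d$. Suppose the sum of the conditional expectations of $D_t^2$ is at most $I_d$ almost surely. Then for all $x\ge0$,
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_tD_t\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2}{2+2x/3}\Big).
\]
\end{lemma}

\begin{lemma}[Elliptical potential, \cite{APS}]\label{lem:ell}
If $V_0\succeq I_d$, $y_t\in\B$ and $V_t=V_{t-1}+y_ty_t^\top$, then $\sum_{t=1}^T\|y_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T)$.
\end{lemma}

\end{document}
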